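# Iteration-complexity of multiplier methods with a constant relative error in the constraint residual

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study affinely constrained convex programs whose constraint residual can be evaluated only up to an adversarial relative error $\alpha\in(0,1)$. The objective, the simple set and the adjoint of the constraint map are available exactly. Let $\beta=2-(2/\pi)\arcsin\alpha$. For smooth convex objectives we give a multiplier method with iteration-complexity $\mathcal O(\epsilon^{-2/\beta})$. For strongly convex objectives, a variant reduces the dual gap to $\mathcal O(N^{-\beta})$ with $N$ residual evaluations, provided that a dual solution exists. Both bounds are optimal for deterministic methods in large dimension, up to factors depending only on $\alpha$. We also prove, for every $\alpha\in(0,1)$, that deterministic methods which see only inexact gradients of the dual function have a strictly worse exponent. Finally, for smooth convex-concave problems with relative errors $\alpha_1,\alpha_2<1$ in the primal and dual residuals, we show that the deterministic complexity of reaching residual $\epsilon$ is $\epsilon^{-\pi/(\arccos\alpha_1+\arccos\alpha_2)}$, up to logarithmic factors.

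**Keywords:** method of multipliers, relative error, first-order method, convex programming, lower complexity bound

## 1 Introduction

We consider the convex programming (CP) problem

$$f^*:=\inf\{f(x):\mathcal A(x)=0,\ x\in X\},\tag{1}$$

where $X\subseteq\Re^n$ is closed and convex, $f$ is convex, and $\mathcal A:\Re^n\to\Re^m$ is affine with linear part $\mathcal A_0$. Its augmented Lagrangian and its dual function are

$$\mathcal L_\rho(x,\lambda):=f(x)+\langle\lambda,\mathcal A(x)\rangle+\frac\rho2\|\mathcal A(x)\|^2,\qquad d(\lambda):=\inf_{x\in X}\mathcal L_0(x,\lambda).$$

Multiplier methods move $\lambda$ along the residual $\mathcal A(x)$. In their complexity analysis of the augmented Lagrangian method, Lan and Monteiro [11] treat this update as a gradient step on the augmented dual function, taken with a relative error $e_k$. They recover the rate of the exact gradient method when $\sum_k e_k^2$ is bounded. We ask what can be achieved when the errors do not decrease at all, and whether the dual gradient viewpoint is then the right one.

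Specifically, suppose that the residual is accessible only through an oracle which, given $x\in X$, returns an arbitrary vector $\tilde{\mathcal A}(x)$ with

$$\|\tilde{\mathcal A}(x)-\mathcal A(x)\|\le\alpha\|\mathcal A(x)\|.\tag{2}$$

Here $\alpha\in(0,1)$ is fixed, and products with $\mathcal A_0^*$ are exact. This describes residuals that are measured, quantized or compressed. By duality, it also describes the minimization of $h(\mathcal M\lambda)$ with exact forward products and inexact adjoint products. It differs from the setting of hybrid proximal methods [13, 18], where a subproblem is solved inexactly but the operator value at the resulting point is known.

For $\alpha=0$, the complexity of (1) with a smooth objective is $\Theta(1/\epsilon)$ [3, 15, 16], and inexact augmented Lagrangian methods attain it [19]. For $\alpha>0$, the work known to us mostly concerns the minimization of a smooth convex function given by an inexact gradient oracle. The gradient method tolerates every $\alpha<1$; see Vernimmen and Glineur [21]. Kornilov et al. [10] preserve the accelerated rate for $N$ steps when $\alpha=\mathcal O(1/N)$. Closest to our work, Vasin and Gasnikov [20] use potential theory and quadratic instances to show that no fixed $\alpha>0$ is compatible with the rate $\mathcal O(N^{-2})$.

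We determine the complexity of (1) under (2) at every error level. It is governed by

$$\beta:=2-\frac2\pi\arcsin\alpha\in(1,2).\tag{3}$$

For smooth convex $f$, order $\epsilon^{-2/\beta}$ iterations are sufficient and, for deterministic methods, necessary. For example, a residual error of $50\%$ changes $\epsilon^{-1}$ into $\epsilon^{-6/5}$. For strongly convex $f$, the optimal order of the dual gap is $N^{-\beta}$, so quadratic programs are already the hardest instances. In contrast, no deterministic method that treats $d$ as a black box attains this order, for any $\alpha\in(0,1)$. The dual gradient viewpoint therefore loses a power of $N$, whereas it loses nothing when $\alpha=0$. We also find the optimal exponent for convex-concave problems with separate primal and dual error levels.

Our methods for (1) evaluate the residual at a power-law average of the past primal iterates, and form the multiplier by a second power-law sum. Together the two sums shift the phase of any signal by at most $\arccos\alpha$, which is exactly the margin that (2) leaves. Constant-phase feedback goes back to Bode [2], and the weights are those of discretized fractional integration [12].

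Section 2 presents the multiplier rule. Section 3 states the algorithms and the main results. Section 4 develops the technical tools, and Section 5 proves the main results. Section 6 discusses what remains open.

### 1.1 Notation and terminology

All norms are Euclidean, $\|\mathcal A\|$ is the operator norm of $\mathcal A_0$, and $\Pi_X$ and $\mathcal N_X$ are the projection onto and the normal cone of $X$. The algorithms are given the error levels and the problem constants that appear in their parameters. Constants hidden in $\mathcal O(\cdot)$ depend only on the error levels.

For a square-summable sequence $u=(u_k)_{k\in\mathbb Z}$, let $\hat u(\zeta):=\sum_ku_k\zeta^k$. For a function $K(\zeta)$, let $Ku$ be the sequence with transform $K\hat u$. The symbol $\oint$ denotes the mean over $|\zeta|=1$, so that $\|u\|^2=\oint\|\hat u\|^2$. Given $q\in(0,1)$, we write

$$\Delta^s:=(1-q\zeta)^s,\qquad 1-q\zeta=re^{i\psi}\ \text{ with }|\psi|<\pi/2\quad(|\zeta|=1).$$

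The operator $\Delta^s$ is causal: $(\Delta^su)_k$ depends only on the $u_j$ with $j\le k$.

## 2 A multiplier rule with fractional memory

Fix an integer $N\ge2$ and let

$$a:=\frac{\arccos\alpha}{\pi}=\frac{\beta-1}2,\qquad q:=1-\frac1N,\qquad \sum_{j\ge0}b_j\zeta^j:=(1-q\zeta)^{-a}.$$

All $b_j$ are positive. We also use the weights

$$w_k:=\frac{\min\{k,N+1-k\}}N,\qquad W_k:=\sum_{j=1}^kw_j,\qquad W:=W_N.$$

They satisfy

$$W\ge N/4,\qquad w_k^2/W_k\le2/N.\tag{4}$$

For the second inequality, note that $W_k\ge i^2/(2N)$ with $i=\min\{k,N+1-k\}$.

The following rule alternates with a primal method, which receives $\lambda_k$ and returns a point $x_k\in X$.

**Multiplier rule:**

**Input:** $\lambda_0\in\Re^m$, $\rho>0$ and $N$.

0) Set $g_0=0$, $k=1$ and $\tau=192\pi\rho W/((1-\alpha)N^\beta)$.

1) Announce $\lambda_k=\lambda_0+\tau\big(q\,g_{k-1}+\sum_{j=1}^{k-1}b_{k-j}g_j\big)$, and receive $x_k\in X$.

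2) Set $S_k=\sum_{j=1}^kb_{k-j}w_j$, $\ \check x_k=S_k^{-1}\sum_{j=1}^kb_{k-j}w_jx_j$ and $g_k=S_k\,\tilde{\mathcal A}(\check x_k)$.

3) If $k<N$, increase $k$ by one and go to step 1.

**end**

Each round calls the oracle once, at a point of $X$. Define

$$\bar x:=\frac1W\sum_{k=1}^Nw_kx_k,\qquad\bar\lambda:=\frac1W\sum_{k=1}^Nw_k\lambda_k.$$

The next result, proved in Subsection 4.1, says that the announced multipliers reproduce on average the exact augmented Lagrangian penalty at $\bar x$.

**Proposition 1** *There exist $C_\alpha>0$ and an integer $N_\alpha\ge2$, depending only on $\alpha$, with the following property. Let $N\ge N_\alpha$ and*

$$B:=C_\alpha\,\rho\|\mathcal A\|^2N^{-\beta}.\tag{5}$$

*Then, for all $x_1,\dots,x_N\in X$ and all oracle answers satisfying (2),*

$$\frac1W\sum_{k=1}^Nw_k\langle\lambda_k,\mathcal A(x_k)\rangle\ge\langle\lambda_0,\mathcal A(\bar x)\rangle+\frac\rho2\|\mathcal A(\bar x)\|^2-\frac B2\sum_{k=2}^N\|x_k-x_{k-1}\|^2.\tag{6}$$

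## 3 The algorithms and main results

Subsections 3.1 and 3.2 combine the multiplier rule with two primal methods. Subsection 3.3 allows errors on both sides, and Subsection 3.4 gives the lower bounds. The theorems are proved in Section 5.

### 3.1 Smooth convex objectives

Assume that $\nabla f$ is $L_f$-Lipschitz on $X$. The primal step below is a standard accelerated one [1, 3].

**The fractional multiplier (FM) method:**

**Input:** $x_0\in X$, $\lambda_0\in\Re^m$, $\rho>0$ and $N\ge N_\alpha$.

0) Set $\bar x_0=x_0$ and $M=WB+2L_f/N$, and start the multiplier rule.

1) For $k=1,\dots,N$, receive $\lambda_k$, compute
$$\begin{aligned}x_k^{md}&=(W_{k-1}\bar x_{k-1}+w_kx_{k-1})/W_k,\\ x_k&=\Pi_X\Big(x_{k-1}-\frac{w_k}M\big(\nabla f(x_k^{md})+\mathcal A_0^*\lambda_k\big)\Big),\\ \bar x_k&=(W_{k-1}\bar x_{k-1}+w_kx_k)/W_k,\end{aligned}$$
and return $x_k$ to the rule.

2) Output $\bar x=\bar x_N$ and $\bar\lambda$.

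**end**

**Theorem 2** *For every $x\in X$, the output of the FM method satisfies*

$$\mathcal L_\rho(\bar x,\lambda_0)\le f(x)+\langle\bar\lambda,\mathcal A(x)\rangle+\Big(\frac{4L_f}{N^2}+\frac{C_\alpha\rho\|\mathcal A\|^2}{2N^\beta}\Big)\|x-x_0\|^2.\tag{7}$$

**Corollary 3** *Let $t,\epsilon>0$, and assume that (1) has a solution $x^*$ with $\|x^*-x_0\|\le D$. With $\lambda_0=0$ and $\rho=t^2/\epsilon$, the FM method finds $\bar x\in X$ satisfying*

$$f(\bar x)-f^*+t\|\mathcal A(\bar x)\|\le\epsilon\tag{8}$$

*in a number of iterations bounded by*

$$\mathcal O\bigg(1+\sqrt{\frac{L_fD^2}\epsilon}+\Big(\frac{t\|\mathcal A\|D}\epsilon\Big)^{2/\beta}\bigg).\tag{9}$$

*Proof.* Take $x=x^*$ in (7), use $t\|\mathcal A(\bar x)\|\le\rho\|\mathcal A(\bar x)\|^2/2+\epsilon/2$, and choose $N$ so that the last term of (7) is at most $\epsilon/2$. ∎

Three comments are in order. First, if a Lagrange multiplier of norm at most $t/2$ exists, then (8) implies $|f(\bar x)-f^*|\le\epsilon$ and $\|\mathcal A(\bar x)\|\le2\epsilon/t$. Second, if $D$ bounds the diameter of $X$, then (7) gives (8) with $d(\bar\lambda)$ in place of $f^*$. Third, the errors do not affect the order of the term involving $L_f$.

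### 3.2 Strongly convex objectives

Assume now that $f$ is closed and $\mu$-strongly convex on $X$. It may be nonsmooth or extended-valued. Let $x(\lambda)$ be the minimizer defining $d(\lambda)$, which depends on $\mathcal A$ only through $\mathcal A_0^*\lambda$. We assume that it can be computed. The gradient $\nabla d(\lambda)=\mathcal A(x(\lambda))$ is Lipschitz with constant $\|\mathcal A\|^2/\mu$ [15].

**The dual FM method:**

**Input:** $\lambda_0\in\Re^m$.

0) Set $\lambda^-=\lambda_0$ and $N=N_\alpha$.

1) Run the multiplier rule with input $\lambda_0$, $\rho=\mu N^\beta/(7C_\alpha\|\mathcal A\|^2)$ and $N$. With $\omega=W/7$, answer $\lambda_k$ by
$$x_k=x(\tilde\lambda_k),\qquad\tilde\lambda_k=\frac{\omega\lambda^-+\sum_{j=1}^kw_j\lambda_j}{\omega+W_k}.$$

2) Set $\lambda^-=\tilde\lambda_N$, double $N$, and go to step 1.

**end**

**Theorem 4** *Assume that $d$ attains its maximum $d^*$ at a point within distance $D_\Lambda$ of $\lambda_0$. After any number $T\ge1$ of oracle calls, the current point $\lambda^-$ of the dual FM method satisfies*

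$$d^*-d(\lambda^-)=\mathcal O\Big(\frac{\|\mathcal A\|^2D_\Lambda^2}{\mu\,T^\beta}\Big).$$

As an application, let $h$ be any convex function on $\Re^n$ with $L_h$-Lipschitz gradient. Take for $f$ its conjugate, and let $\mathcal A(x)=-\mathcal M^*x$. Then $d(\lambda)=-h(\mathcal M\lambda)$ and $x(\lambda)=\nabla h(\mathcal M\lambda)$. If $h(\mathcal M\lambda)$ has a minimizer, it can therefore be minimized at the rate $\mathcal O(L_h\|\mathcal M\|^2D_\Lambda^2T^{-\beta})$ using exact products with $\mathcal M$ and products with $\mathcal M^*$ of relative error $\alpha$. This beats the rate $1/T$ for every $\alpha<1$.

### 3.3 Errors in both residuals

Let $Z=X\times\Lambda$ be a product of closed convex sets, and let $\Phi$ be convex-concave on $Z$. Assume that $F:=(\nabla_x\Phi,-\nabla_\lambda\Phi)$ is $L$-Lipschitz on $Z$, and that a saddle point lies within distance $D$ of $z_0\in Z$. Superscripts $1$ and $2$ denote the two blocks of a vector. We measure errors relative to the projected gradient $G(z):=L\big(z-\Pi_Z(z-F(z)/L)\big)$:

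$$\|\tilde F^i(z)-F^i(z)\|\le\alpha_i\|G^i(z)\|,\qquad\alpha_i\in[0,1),\quad i=1,2.\tag{10}$$

On an unconstrained block, $G^i=F^i$. Define

$$\sigma:=\frac{\arccos\alpha_1+\arccos\alpha_2}\pi,\qquad\bar\alpha:=\max\{\alpha_1,\alpha_2\},\qquad\kappa:=\max\{3,LD/\epsilon\}.\tag{11}$$

**The two-sided FM method:**

0) Set
$$\delta=\frac{1-\bar\alpha}{2\log\kappa},\qquad a_i=\frac{\arccos(\alpha_i+\delta)}\pi,\qquad h=\frac\delta{34L},\qquad H=\frac{48\kappa}{\delta(1-\bar\alpha)L}.$$
Define $q\in(0,1)$ by $(1-q^2)^{a_1+a_2}=h/H$, and let $\sum_jp_j\zeta^j=(1-q^2\zeta)^{-a_1-a_2}$. Let $N$ be the least integer with $q^N\le(h/H)\sqrt{1-q^2}$.

1) For $k=1,\dots,N$, compute
$$s_k=z_0-h\sum_{j=1}^{k-1}p_{k-j}g_j,\quad\check z_k=\Pi_Z(s_k),\quad z_k=\Pi_Z\big(s_k-h\tilde F(\check z_k)\big),\quad g_k=\frac{s_k-z_k}h.$$

2) Output a point $z_k$ for which $\|g_k\|$ is smallest.

**end**

**Theorem 5** *Under the assumptions of this subsection, the output $z$ satisfies $\operatorname{dist}(0,F(z)+\mathcal N_Z(z))\le\epsilon$, and*

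$$N=\mathcal O\big((\kappa\log^2\kappa)^{1/\sigma}\log\kappa\big).$$

For $\Phi=\mathcal L_0$ and $\Lambda=\Re^m$, the output is an $(\epsilon,\epsilon)$-primal-dual solution of (1) in the sense of [11]. If $\alpha_1=0$ and $\alpha_2=\alpha$, then $1/\sigma=2/\beta$, as in (9).

### 3.4 Lower bounds

The following bounds hold for arbitrary deterministic methods started at the origin, provided that the dimensions are large enough in terms of $N$. No linear span assumption is made.

In the first result, the method knows all the data except $\mathcal A$. A call at $(x,\lambda)$ returns $\mathcal A_0^*\lambda$ with relative error at most $\alpha_1$, and $\mathcal A(x)$ with relative error at most $\alpha_2$.

**Theorem 6** *Let $\alpha_1,\alpha_2\in[0,1)$ and $L,D,\mu>0$. There is $c=c(\alpha_1,\alpha_2)>0$ such that the following statements hold for every deterministic method that makes $N\ge1$ calls and outputs $(x,\lambda)$:*

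*a) for some $\mathcal A$ with $\|\mathcal A\|\le L$ and a zero of norm $D$, and some admissible answers, $\|\mathcal A(x)\|\ge cLDN^{-\sigma}$;*

*b) if $\alpha_1=0$, $\alpha_2=\alpha$, $X=\Re^n$ and $f=\mu\|\cdot\|^2/2$, then for some $\mathcal A$ with $\|\mathcal A\|\le L$ and a dual solution of norm $D$, and some admissible answers, $d^*-d(\lambda)\ge cL^2D^2/(\mu N^\beta)$.*

Part a), with $f=0$ and $X$ a ball, shows that the last term of (9) is necessary. The square-root term is necessary already for $\mathcal A=0$ [14]. Part a), with $\Phi=\langle\lambda,\mathcal A(x)\rangle$ on the whole space, shows that the exponent in Theorem 5 is optimal. Part b) matches Theorem 4.

The second result concerns *dual gradient methods*. Such a method learns about the problem only by choosing $\lambda$ and receiving a vector $g$ with $\|g-\nabla d(\lambda)\|\le\alpha\|\nabla d(\lambda)\|$.

**Theorem 7** *For every $\alpha\in(0,1)$ there exist $\beta'<\beta$ and $c>0$ with the following property. For every deterministic dual gradient method making $N\ge1$ calls, there is an instance of (1) with $X$ compact, $\mu=\|\mathcal A\|=1$ and $D_\Lambda\le1$, together with admissible answers, on which its output satisfies*

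$$d^*-d(\lambda)\ge cN^{-\beta'}.$$

*Moreover, one can take $\beta'\le2-\alpha/(1+\alpha)$.*

Theorem 4 applies to these instances. What the dual FM method has in addition is access to $x(\lambda)$, and the ability to evaluate the residual at averages of primal points.

## 4 Basic Tools

This section proves Proposition 1, an inequality for convex-concave functions, and two lemmas used in the lower bounds.

### 4.1 Analysis of the multiplier rule

**Proof of Proposition 1:** Let $u_k:=\mathcal A(x_k)$, $\bar u:=\mathcal A(\bar x)$ and $V:=\sum_{k=2}^N\|u_k-u_{k-1}\|^2$. Put $h_k:=w_ku_k$ for $1\le k\le N$, and $h_k:=0$ otherwise. Define

$$Q:=\Delta^{-a},\qquad K:=\alpha\big(Q-(1-q\zeta)\big).$$

Since $\mathcal A$ is affine, $S_k\mathcal A(\check x_k)=(Qh)_k$. By (2), we thus have $g_k=(Qh)_k+e_k$ for $k\le N$, where $e$ is supported on $\{1,\dots,N\}$ and $\|e\|\le\alpha\|Qh\|$. Step 1 of the rule reads $\lambda_k-\lambda_0=(\tau/\alpha)(K(Qh+e))_k$. Hence

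$$I:=\frac\alpha\tau\sum_{k=1}^Nw_k\langle\lambda_k-\lambda_0,u_k\rangle=\langle KQh,h\rangle+\langle e,K^*h\rangle.$$

Using $\langle e,K^*h\rangle\ge-\frac12\|e\|^2-\frac12\|K^*h\|^2$, we obtain

$$I\ge\frac12\oint R\,\|\hat h\|^2,\qquad R:=2\operatorname{Re}(KQ)-|K|^2-\alpha^2|Q|^2.\tag{12}$$

We first bound $R$. Substituting $Q=r^{-a}e^{-ia\psi}$ gives

$$R\ge2\alpha r^{-2a}\big(\cos(2a\psi)-\alpha\big)-4r^{1-a}-r^2.$$

The function $\cos(2a\psi)-\alpha$ is concave on $[0,\pi/2]$, equals $1-\alpha$ at $0$, and vanishes at $\pi/2$. Therefore

$$\cos(2a\psi)-\alpha\ge(1-\alpha)\Big(1-\frac{2|\psi|}\pi\Big)\ge\frac2\pi(1-\alpha)\cos\psi.$$

The identity $|1-re^{i\psi}|=q$ gives $2\cos\psi=r+(1-q^2)/r\ge r+1/(Nr)$. With $c_1:=2\alpha(1-\alpha)/\pi$, it follows that

$$R\ge c_1N^{-1}r^{-\beta}+c_1r^{1-2a}-4r^{1-a}-r^2.$$

If $r^a\le c_1/4$, then $4r^{1-a}\le c_1r^{1-2a}$. Otherwise $r^{1-a}\le(4/c_1)^{(1+a)/a}r^2$. Thus

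$$R\ge c_1N^{-1}r^{-\beta}-C_1r^2,\qquad C_1:=1+4(4/c_1)^{(1+a)/a}.\tag{13}$$

Next we treat the positive term in (13). Let $\chi_k:=\max\{0,1-\operatorname{dist}(k,[1,N])/N\}$. Then

$$\oint|\hat\chi|^2\le3N,\qquad\oint r^2|\hat\chi|^2=\sum_k|\chi_k-q\chi_{k-1}|^2\le\frac{12}N.$$

Hölder's inequality gives $\oint r^\beta|\hat\chi|^2\le12N^{1-\beta}$. Since $W\bar u=\sum_k\chi_kh_k$, the Cauchy-Schwarz inequality and (4) yield

$$\frac1N\oint r^{-\beta}\|\hat h\|^2\ge\frac{W^2\|\bar u\|^2}{12N^{2-\beta}}\ge\frac{N^\beta}{192}\|\bar u\|^2.\tag{14}$$

For the negative term, put $w_0=w_{N+1}=0$, $u_0=u_1$ and $u_{N+1}=u_N$. For $1\le k\le N+1$,

$$h_k-qh_{k-1}=w_k(u_k-u_{k-1})+(w_k-qw_{k-1})u_{k-1}.$$

Here $w_k\le1$, $|w_k-qw_{k-1}|\le2/N$ and $\|u_{k-1}-\bar u\|^2\le NV$. Consequently,

$$\oint r^2\|\hat h\|^2\le2V+\frac{8(N+1)}{N^2}\big(2\|\bar u\|^2+2NV\big)\le34V+\frac{32}N\|\bar u\|^2.\tag{15}$$

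Choose $N_\alpha$ so that $32C_1/N\le c_1N^\beta/384$ for $N\ge N_\alpha$. Then (12)–(15) give

$$I\ge\frac{c_1}{768}N^\beta\|\bar u\|^2-17C_1V.$$

Multiply by $\tau/(\alpha W)=384\rho/(c_1N^\beta)$ and use $V\le\|\mathcal A\|^2\sum_{k=2}^N\|x_k-x_{k-1}\|^2$. This proves (6) with $C_\alpha=17\cdot768\,C_1/c_1$. ∎

### 4.2 An inequality for convex-concave functions

The next lemma is an inequality of Zames-Falb type [22]. Convexity-concavity permits a nonsymmetric multiplier on one block, provided that its transpose acts on the other.

**Lemma 8** *In the setting of Subsection 3.3, let $a_1,a_2,q\in(0,1)$, $\bar y\in(F+\mathcal N_Z)(\bar z)$, and $y_k\in(F+\mathcal N_Z)(z_k)$ for $1\le k\le N$. Put $\xi_k:=q^{-k}(z_k-\bar z)$ and $\eta_k:=q^{-k}(y_k-\bar y)$, and extend both sequences by zero. Then*

$$\sum_{l=1}^N\Big[\big\langle(\Delta^{a_1}\eta^1)_l,(\Delta^{a_2}\xi^1)_l\big\rangle+\big\langle(\Delta^{a_2}\eta^2)_l,(\Delta^{a_1}\xi^2)_l\big\rangle\Big]\ge0.\tag{16}$$

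*Proof.* Let $A_i$ and $A_i'$ be the Taylor coefficients of $\Delta^{a_1}$ and $\Delta^{a_2}$. For integers $k,j\le N$, define

$$m_{kj}:=q^{-k-j}\sum_{l=\max\{k,j\}}^NA_{l-k}A'_{l-j}.$$

The left-hand side of (16) equals

$$\sum_{k,j=1}^Nm_{kj}\big[\langle y_k^1-\bar y^1,z_j^1-\bar z^1\rangle+\langle y_j^2-\bar y^2,z_k^2-\bar z^2\rangle\big].\tag{17}$$

We have $A_0=1$. For $i\ge1$ the $A_i$ are negative, and their absolute values decrease and sum to at most one. The same holds for $A'$. Thus, for $k>j$,

$$q^{k+j}m_{kj}=-|A'_{k-j}|+\sum_{i=1}^{N-k}|A_i||A'_{k-j+i}|\le0.$$

By symmetry, $m_{kj}\le0$ for $k<j$ as well. For $1\le k\le N$, it follows that

$$\sum_{j=1}^Nm_{kj}\ge\sum_{j=-\infty}^Nm_{kj}=q^{-2k}(1-q^2)^{a_2}\sum_{i=0}^{N-k}A_iq^{-i}\ge0.$$

The last step holds because the coefficients of $(1-\zeta)^{a_1}$ have positive partial sums. Likewise, the column sums of $(m_{kj})_{k,j=1}^N$ are nonnegative.

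We can therefore border this matrix by one row and one column, associated with $(\bar z,\bar y)$, so that all row and column sums vanish and all off-diagonal entries are nonpositive. Summing over the enlarged index set, (17) becomes

$$\sum_{k,j}m_{kj}\big[\langle y_k^1,z_j^1-z_k^1\rangle+\langle y_j^2,z_k^2-z_j^2\rangle\big].$$

Convexity and concavity give

$$\Phi(z_k)+\langle y_k^1,z_j^1-z_k^1\rangle\le\Phi(z_j^1,z_k^2)\le\Phi(z_j)-\langle y_j^2,z_k^2-z_j^2\rangle.$$

So each bracket is at most $\Phi(z_j)-\Phi(z_k)$, and it vanishes for $k=j$. The sum is thus at least $\sum_{k,j}m_{kj}(\Phi(z_j)-\Phi(z_k))=0$. ∎

### 4.3 Tools for the lower bounds

The first lemma is the usual resisting-oracle construction [14].

**Lemma 9** *Let $\{0\}=E_0\subseteq\dots\subseteq E_N\subseteq E_{N+1}=E$ be Euclidean spaces. Suppose that vectors $v^1,\dots,v^{N+1}$ in a space of dimension at least $\dim E+N+1$ are revealed one at a time. One can construct an isometry $U$ from $E$ into that space such that $U|_{E_k}$ depends only on $v^1,\dots,v^k$, and $U^*v^k\in E_{k-1}$ for all $k$.*

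*Proof.* Once $v^k$ is revealed, map $E_k\cap E_{k-1}^\perp$ isometrically into the orthogonal complement of $UE_{k-1}$ and $v^1,\dots,v^k$. ∎

The second lemma is an explicit form of the potential-theoretic lower bound for polynomial iterations [4]. Potential theory was applied to relative errors in [20].

**Lemma 10** *Let $\Theta\in[0,\pi)$, $\sigma:=1-\Theta/\pi$ and $N\ge1$. There are finitely many points $\zeta_j\in\mathbb C$ and weights $\pi_j\ge0$ with $\sum_j\pi_j=1$ such that*

$$|\arg\zeta_j|\le\Theta,\qquad\cos^2(\Theta/2)(2N+1)^{-2\sigma}\le|\zeta_j|\le1,$$

*and $\sum_j\pi_j|p(\zeta_j)|^2\ge e^{-2}$ for every polynomial $p$ of degree at most $N$ with $p(0)=1$.*

*Proof.* Let $\ell:=(2N+1)^{-2\sigma}$. On the unit disc define

$$v(z):=\Big(\frac{1-z}{1+z}\Big)^{2\sigma},\qquad\varphi(z):=\cos(\Theta/2)\,\frac{\ell-v(z)}{1-v(z)}.$$

The function $\varphi$ has a simple pole at $0$, is otherwise analytic, and extends continuously to the circle. It vanishes at $z_0=N/(N+1)$.

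On the circle, $-v=se^{\pm i\Theta}$ with $s\in[0,\infty]$. For $b>0$, the number $b+se^{i\Theta}$ has argument in $[0,\Theta]$ and modulus between $(b+s)\cos(\Theta/2)$ and $b+s$. Hence the boundary values of $\varphi$ satisfy the bounds required of the $\zeta_j$.

The function $z^Np(\varphi(z))$ is analytic in the disc and equals $z_0^N\ge1/e$ at $z_0$. By the Poisson formula and the Cauchy-Schwarz inequality, $|p\circ\varphi|^2$ has mean at least $e^{-2}$ under the harmonic measure at $z_0$. By Carathéodory's theorem, the image of this measure under $\varphi$ can be replaced by a finitely supported probability measure on the same curve with the same moments $\zeta^i\bar\zeta^j$, $0\le i,j\le N$. ∎

## 5 Convergence Analysis

We prove the upper bounds in Subsection 5.1 and the lower bounds in Subsection 5.2.

### 5.1 Analysis of the three methods

**Proof of Theorem 2:** Fix $x\in X$. Note that $\bar x_k-x_k^{md}=(w_k/W_k)(x_k-x_{k-1})$. Smoothness, convexity and (4) give

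$$W_kf(\bar x_k)\le W_{k-1}f(\bar x_{k-1})+w_k\big[f(x)+\langle\nabla f(x_k^{md}),x_k-x\rangle\big]+\frac{L_f}N\|x_k-x_{k-1}\|^2.$$

The optimality condition of the projection gives

$$w_k\langle\nabla f(x_k^{md})+\mathcal A_0^*\lambda_k,x_k-x\rangle\le\frac M2\big(\|x-x_{k-1}\|^2-\|x-x_k\|^2-\|x_k-x_{k-1}\|^2\big).$$

Combine the two inequalities and sum over $k$. Since $M/2-L_f/N=WB/2$, we obtain

$$Wf(\bar x)+\sum_kw_k\langle\lambda_k,\mathcal A(x_k)\rangle+\frac{WB}2\sum_k\|x_k-x_{k-1}\|^2\le W\mathcal L_0(x,\bar\lambda)+\frac M2\|x-x_0\|^2.$$

By (6), the left-hand side is at least $W\mathcal L_\rho(\bar x,\lambda_0)$. Finally, $M/(2W)\le B/2+4L_f/N^2$ by (4). ∎

**Proof of Theorem 4:** Consider one execution of step 1. The choice of $\rho$ gives $B=\mu/7$, so $\mu\omega=WB$. Put $\tilde\lambda_0=\lambda^-$ and $x_0=x(\lambda^-)$. The function

$$\Psi_k(x):=(\omega+W_k)\mathcal L_0(x,\tilde\lambda_k)$$

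is $\mu\omega$-strongly convex and is minimized over $X$ at $x_k$. Since $\Psi_k=\Psi_{k-1}+w_k\mathcal L_0(\cdot,\lambda_k)$,

$$\Psi_k(x_k)\ge\Psi_{k-1}(x_{k-1})+\frac{WB}2\|x_k-x_{k-1}\|^2+w_k\mathcal L_0(x_k,\lambda_k).$$

Summing, and using the convexity of $f$ and (6), we get

$$(\omega+W)\,d(\tilde\lambda_N)\ge\omega\,d(\lambda^-)+W\mathcal L_\rho(\bar x,\lambda_0).$$

Let $\lambda^*$ be a dual solution with $\|\lambda^*-\lambda_0\|\le D_\Lambda$. Then

$$\mathcal L_\rho(\bar x,\lambda_0)\ge d^*+\langle\lambda_0-\lambda^*,\mathcal A(\bar x)\rangle+\frac\rho2\|\mathcal A(\bar x)\|^2\ge d^*-\frac{D_\Lambda^2}{2\rho}.$$

With $E:=\|\mathcal A\|^2D_\Lambda^2/\mu$, the last two inequalities imply

$$d^*-d(\tilde\lambda_N)\le\tfrac18\big(d^*-d(\lambda^-)\big)+4C_\alpha EN^{-\beta}.$$

The initial gap is at most $E/2$, by smoothness of $d$. Since $N$ doubles and $2^\beta/8\le1/2$, induction shows that the gap after the stage of length $N$ is $\mathcal O(EN^{-\beta})$. If this is the last stage completed within $T$ calls, then $T<4N$. If no stage has been completed, then $T\le N_\alpha$ and the initial bound suffices. ∎

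**Proof of Theorem 5:** By construction, $g_k-\tilde F(\check z_k)\in\mathcal N_Z(z_k)$. Hence

$$y_k:=g_k-\tilde F(\check z_k)+F(z_k)\in(F+\mathcal N_Z)(z_k).$$

Nonexpansiveness of the projection gives $\|\check z_k-z_k\|\le h\|g_k\|$. Since $z_k=\Pi_Z(z_k+(y_k-F(z_k))/L)$, it also gives $\|G^i(z_k)\|\le\|y_k^i\|$. As $G$ is $3L$-Lipschitz, (10) implies

$$\|g_k^i-y_k^i\|\le\alpha_i\|y_k^i\|+4Lh\|g_k\|.$$

Thus $\|g_k-y_k\|\le\bar\alpha\|y_k\|+6Lh\|g_k\|$, where $6Lh\le1/3$. It follows that

$$\frac{1-\bar\alpha}2\|y_k\|\le\|g_k\|\le3\|y_k\|,\qquad\|g_k^i-y_k^i\|\le\alpha_i\|y_k^i\|+12Lh\|y_k\|.\tag{18}$$

Let $\bar z:=(I+H(F+\mathcal N_Z))^{-1}z_0$ and $\bar y:=(z_0-\bar z)/H$. Firm nonexpansiveness of the resolvent gives $\|\bar y\|\le D/H$. The iteration can be written as

$$z_k-\bar z=H\bar y-h\sum_{j=1}^kp_{k-j}g_j,\qquad1\le k\le N.$$

Convolve this identity with the coefficients of $(1-q^2\zeta)^{a_1+a_2}$. These coefficients sum to $h/H$. For $k\ge1$, those of index at least $k$ are negative and have total absolute value at most $q^{2k}$. After multiplication by $q^{-k}$, and with $\xi,\eta$ as in Lemma 8, we find for $1\le k\le N$ that

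$$(\Delta^{a_1+a_2}\xi)_k=-h(\eta_k+e_k),\qquad e_k:=q^{-k}(g_k-y_k-t_k\bar y),\tag{19}$$

where $0\le t_k\le(H/h)q^{2k}$. Extend $e$ by zero.

Let $u^i$ be the restriction of $\Delta^{a_i}\eta^i$ to $\{1,\dots,N\}$, and let $v^i:=\Delta^{-a_i}u^i$. By causality, $v_k=\eta_k$ for $k\le N$. Hence (16) and (19) give

$$\sum_{i=1}^2\big\langle u^i,\Delta^{-a_i}(v^i+e^i)\big\rangle\le0.$$

Now $\langle u^i,\Delta^{-a_i}v^i\rangle=\oint r^{-2a_i}\cos(2a_i\psi)\|\hat u^i\|^2\ge\cos(\pi a_i)\|v^i\|^2$, and $|\langle u^i,\Delta^{-a_i}e^i\rangle|\le\|v^i\|\|e^i\|$. Therefore

$$\sum_{i=1}^2(\alpha_i+\delta)\|v^i\|^2\le\sum_{i=1}^2\|v^i\|\|e^i\|.\tag{20}$$

Put $\Omega:=(\sum_{k=1}^Nq^{-2k})^{1/2}\ge q^{-N}$. By the choice of $N$, the sequence $(q^{-k}t_k\bar y)$ has norm at most $D/(h\sqrt{1-q^2})\le\Omega D/H$. Using (18), $\|\eta^i\|\le\|v^i\|$ and $\alpha_i+12Lh\le1$, we obtain

$$\|e^i\|\le\alpha_i\|v^i\|+12Lh\|v\|+2\Omega D/H.$$

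Insert this into (20). Since $12\sqrt2\,Lh\le\delta/2$, we get $\|v\|\le6\Omega D/(\delta H)$. Consequently,

$$\min_k\|y_k\|\le\|v\|/\Omega+\|\bar y\|\le8D/(\delta H).$$

By (18), the output index satisfies $\|y_k\|\le48D/((1-\bar\alpha)\delta H)\le\epsilon$.

Finally, $H/h=\mathcal O(\kappa\log^2\kappa)$ and $1/(a_1+a_2)=1/\sigma+\mathcal O(1/\log\kappa)$. Hence $(1-q^2)^{-1}=\mathcal O((\kappa\log^2\kappa)^{1/\sigma})$, and $N=\mathcal O((1-q^2)^{-1}\log\kappa)$. ∎

### 5.2 Proofs of the lower bounds

**Proof of Theorem 6:** Let $\theta_i:=\arcsin\alpha_i$ and apply Lemma 10 with $\Theta=\theta_1+\theta_2$. The exponent $\sigma$ of the lemma is then that of (11). Split $\arg\zeta_j=\phi_j^1+\phi_j^2$ with $|\phi_j^i|\le\theta_i$. On the complex coordinate space indexed by $j$, regarded as a real Euclidean space, define

$$\Sigma:=L\operatorname{diag}(|\zeta_j|^{1/2}),\qquad R_i:=\cos\theta_i\operatorname{diag}(e^{\mathrm i\phi_j^i}),\qquad C:=R_1\Sigma R_2\Sigma.$$

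Then $\|R_i-I\|^2\le1-\cos^2\theta_i=\alpha_i^2$. The matrix $C$ is a positive multiple of $\operatorname{diag}(\zeta_j)$. The singular values of $\Sigma$ lie between $s:=L\cos(\Theta/2)(2N+1)^{-\sigma}$ and $L$.

Let $x^*$ be a multiple of $(\sqrt{\pi_j})_j$, and define the real spans

$$E_k:=\operatorname{span}\{C^jx^*:1\le j\le k\},\qquad E_k':=\operatorname{span}\{R_2\Sigma C^jx^*:0\le j<k\}.$$

Lemma 10 gives

$$\operatorname{dist}(x^*,E_N)\ge\|x^*\|/e.\tag{21}$$

Apply Lemma 9 to both chains, with the output of the method as the $(N+1)$st vector. This gives isometries $U$ and $V$, and we set $\mathcal A(x):=V\Sigma(U^*x-x^*)$. Answer the $k$th call $(x^k,\lambda^k)$ by

$$UR_1\Sigma V^*\lambda^k\in UE_{k-1},\qquad VR_2\Sigma(U^*x^k-x^*)\in VE_k'.$$

These answers are admissible, and they depend only on the parts of $U$ and $V$ already constructed. The output satisfies $U^*x\in E_N$ and $V^*\lambda\in E_N'$.

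For a), take $\|x^*\|=D$. Then (21) gives $\|\mathcal A(x)\|\ge sD/e$.

For b), the vector $-\mu V\Sigma^{-1}x^*$ is a dual solution. Scale $x^*$ so that this vector has norm $D$, whence $\|x^*\|\ge sD/\mu$. Since $R_1=I$, we have $\Sigma V^*\lambda\in E_N$. Therefore

$$d^*-d(\lambda)=\frac{\|\Sigma V^*\lambda+\mu x^*\|^2}{2\mu}\ge\frac{s^2D^2}{2e^2\mu}.$$

Since $2\sigma=\beta$ in this case, b) follows. ∎

The hard instance for Theorem 7 cannot be quadratic of the above kind, since those instances only give the exponent $\beta$. We start from a smoothed maximum, as in [8], and replace its simplex by a larger polytope on which maximization is greedy, in the manner of a polymatroid [5].

**Proof of Theorem 7:** Let $\nu\in[0,1/2)$ and $\gamma\in(0,1/2-\nu)$ be parameters, to be chosen in Step 4, and let $n:=2N+2$.

*Step 1: the instance.* For a set $I$ of consecutive indices in $\{1,\dots,n\}$, write $p(I):=\sum_{i\in I}p_i$. Let

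$$P:=\{p\in\Re^n_+:\ p(I)\le|I|^\gamma\text{ for every such interval }I\}.$$

Identify $p$ with the step function equal to $p_i$ on $(i-1,i]$. Let $J$ be the fractional integral

$$(Jp)(t):=\frac1{\Gamma(\nu)}\int_{-\infty}^t(t-s)^{\nu-1}p(s)\,ds,$$

with $J=I$ if $\nu=0$. It has Fourier multiplier $(\mathrm i\omega)^{-\nu}$, preserves positivity, and maps $\Re^n$ injectively into $L^2(\Re)$. Let $E$ be the finite-dimensional span of the functions $Jp$ and their truncations to $(-\infty,t]$, $t=0,\dots,n$. Let $E_t$ consist of the elements of $E$ that vanish on $(t,\infty)$.

For $\nu>0$, the operator $J^*J$ is convolution with a positive multiple of $|t|^{2\nu-1}$. Thus $0\le\langle Je_i,Je_j\rangle\le C(1+|i-j|)^{2\nu-1}$, which also holds for $\nu=0$. Sum over dyadic distances from $i$ and use $\gamma+2\nu<1$. This gives a constant $M=M(\nu,\gamma)$ such that

$$0\le\langle Je_i,Jp\rangle\le M-1\qquad\text{for all }i\text{ and all }p\in P.\tag{22}$$

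With $c_i:=M(2n-i)$, define on $E$

$$\phi(\lambda):=\max_{p\in P}\Big\{\langle\lambda,Jp\rangle+\langle c,p\rangle-\frac12\|Jp\|^2\Big\}.\tag{23}$$

Its gradient is $Jp$, where $p$ is the maximizer. For an isometry $V$, the function $-\phi(V^*\lambda)$ is the dual function of (1) with $X=JP$, $f(Jp)=\frac12\|Jp\|^2-\langle c,p\rangle$ and $\mathcal A(x)=-Vx$. For this instance $\mu=\|\mathcal A\|=1$.

*Step 2: gap and distance.* For an interval $I=(t-\ell,t]$, let $z_I(s):=(t-s)^{-\nu}\mathbf 1_I(s)/\Gamma(1-\nu)$. By the beta integral, $J^*z_I=1$ on $I$, and $J^*z_I\ge0$ elsewhere. Hence

$$p(I)\le\langle z_I,Jp\rangle\quad(p\ge0),\qquad\|z_I\|=\ell^{1/2-\nu}\|z_{(-1,0]}\|.\tag{24}$$

Let $\lambda^*$ be the projection of $-2Mn\,z_{(0,n]}$ onto $E$. Then $\phi(\lambda^*)=0=\min\phi$ and $\|\lambda^*\|\le Cn^{3/2-\nu}$.

Now let $\lambda\in E_N$. Take in (23) the vector $p\in P$ that spreads mass $(n/2)^\gamma$ uniformly over the last $n/2$ indices. Then $\langle\lambda,Jp\rangle=0$, and (22) gives $\phi(\lambda)\ge M(n-1)(n/2)^\gamma$. Consequently,

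$$\phi(\lambda)-\min\phi\ge c'\|\lambda^*\|^2N^{-(2-2\nu-\gamma)}\qquad\text{for all }\lambda\in E_N,\tag{25}$$

where $c'=c'(\nu,\gamma)>0$.

*Step 3: the maximizer.* Let $\lambda\in E_t$ with $t<N$, and let $p$ attain (23). By (22), the partial derivatives of the objective with respect to $p_{t+1},\dots,p_n$ are positive and strictly decreasing.

Call $I$ tight if $p(I)=|I|^\gamma$. Two tight intervals that overlap or are adjacent must be nested. Otherwise the relation

$$|I|^\gamma+|I'|^\gamma=p(I\cup I')+p(I\cap I')\le|I\cup I'|^\gamma+|I\cap I'|^\gamma$$

would contradict the strict concavity of $s^\gamma$.

Each $i>t$ lies in a tight interval, since its partial derivative is positive. Let $I_i$ be the smallest one. We claim that $I_i$ ends at $i$. Suppose that it ends at $j>i$. Then $p_j>0$, since otherwise $I_i\setminus\{j\}$ would violate its constraint. Every tight interval containing $i$ contains $j$. Moving a little mass from $j$ to $i$ is therefore feasible and increases the objective, a contradiction.

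It follows that $I_{t+1}\subset I_{t+2}\subset\cdots$, with strict inclusions. Let $\ell:=|I_{t+1}|$. The constraint on $I_{t+k}\cup\{t+k+1\}$ and concavity give

$$p(I_{t+1})=\ell^\gamma,\qquad p_{t+1+k}\le(\ell+k)^\gamma-(\ell+k-1)^\gamma\quad(k\ge1).\tag{26}$$

*Step 4: hiding the tail.* Let $y_-$ and $y_+$ be the restrictions of $\nabla\phi(\lambda)=Jp$ to $(-\infty,t+1]$ and $(t+1,\infty)$. We give two choices of $(\nu,\gamma)$ for which

$$\|y_+\|\le\frac\alpha{\sqrt{1-\alpha^2}}\|y_-\|,\qquad\text{that is,}\qquad\|y_+\|\le\alpha\|\nabla\phi(\lambda)\|.\tag{27}$$

The first choice is $\nu=0$ and $\gamma=\alpha/(1+\alpha)$. By (26) and the Cauchy-Schwarz inequality, $\|y_-\|^2\ge\ell^{2\gamma-1}$ and

$$\|y_+\|^2\le\gamma^2\int_\ell^\infty s^{2\gamma-2}\,ds=\frac{\alpha^2}{1-\alpha^2}\,\ell^{2\gamma-1}.$$

So (27) holds, and the exponent in (25) is $2-\alpha/(1+\alpha)$.

The second choice is $\nu=\nu_0-\gamma/4$, where $\nu_0:=(\arcsin\alpha)/\pi$ and $\gamma$ is small. The exponent in (25) is then $\beta-\gamma/2<\beta$. We require $\nu\ge\nu_0/2$ and $\gamma\le\gamma_0:=(1/2-\nu_0)/2$. Translate $t+1$ to $0$, and split $p=p'+p''$ into its parts on the negative and positive half-lines.

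By (26), $p''(s)\le2\gamma\ell^{\gamma-1}(1+s/\ell)^{\gamma_0-1}$ for $s>0$. The image of $(1+s)^{\gamma_0-1}\mathbf 1_{s>0}$ under $J$ is at most a constant times $(1+s)^{\gamma_0+\nu-1}$, so its $L^2$ norm is bounded uniformly in $\nu$. Scaling, (24) and (26) now give a constant $C_2=C_2(\alpha)$ with

$$\|Jp''\|\le C_2\gamma\,\ell^{\gamma+\nu-1/2}\le C_2\gamma\,\langle\mathcal D z_\nu,Jp'\rangle.\tag{28}$$

Here $z_\nu:=z_{(-1,0]}$, and $(\mathcal Dz)(s):=\ell^{-1/2}z(s/\ell)$ is a unitary dilation.

The function $w:=J^*p'$ vanishes on $(0,\infty)$. Comparing Fourier multipliers shows that

$$Jp'=\cos(\pi\nu)\,w+\sin(\pi\nu)\,\mathcal Hw,$$

where $\mathcal H$ is the Hilbert transform. Let $Tw$ be the restriction of $\mathcal Hw$ to $(-\infty,0)$. The operator $T$ is skew-adjoint on $L^2(-\infty,0)$ and commutes with $\mathcal D$. Since $\mathcal H$ is unitary and $Jp''$ vanishes on $(-\infty,0)$,

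$$\|y_-\|\ge\cos(\pi\nu)\|w\|,\qquad\|y_+\|\le\sin(\pi\nu)\sqrt{\|w\|^2-\|Tw\|^2}+\|Jp''\|.\tag{29}$$

The operator $T$ is injective. Indeed, if $Tv=0$, then $v\cdot\mathcal Hv=0$ almost everywhere. So $(v+\mathrm i\mathcal Hv)^2$ is a real-valued function in the Hardy space $H^1$ of the half-plane. Its Fourier transform is conjugate-symmetric and supported on a half-line, hence zero, and so $v=0$. Being skew-adjoint and injective, $T$ has dense range.

Put $\varepsilon:=\cos(\pi\nu_0)/(2C_2)$. Choose $v$, depending only on $\alpha$, such that $Tv$ is within $\varepsilon/2$ of $(\cos(\pi\nu_0)I-\sin(\pi\nu_0)T)z_{\nu_0}$. Since $z_\nu$ is $L^2$-continuous in $\nu$, for all small $\gamma$ we have

$$\langle\mathcal Dz_\nu,Jp'\rangle=\big\langle\mathcal D(\cos(\pi\nu)I-\sin(\pi\nu)T)z_\nu,\,w\big\rangle\le\varepsilon\|w\|+\|v\|\|Tw\|.$$

Combining this with (28), (29) and the Cauchy-Schwarz inequality, we get

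$$\|y_+\|\le\Big(\sqrt{\sin^2(\pi\nu)+C_2^2\|v\|^2\gamma^2}+C_2\varepsilon\gamma\Big)\|w\|.$$

The factor in parentheses equals $\alpha-(\pi/4-1/2)\cos(\pi\nu_0)\gamma+\mathcal O(\gamma^2)$. It is therefore at most $\alpha$ for some $\gamma=\gamma(\alpha)>0$, independent of $n$, $t$ and $\lambda$. Since $\|y_-\|\ge\sqrt{1-\alpha^2}\,\|w\|$ by (29), inequality (27) follows.

*Step 5: conclusion.* For either choice, construct $V$ by Lemma 9. The $k$th query $\lambda^k$ then satisfies $V^*\lambda^k\in E_{k-1}$. By (27), the vector $-Vy_-\in VE_k$ is an admissible answer. The output satisfies $V^*\lambda\in E_N$, so (25) applies. Finally, scaling $P$ and $c$ by $s>0$ replaces $\phi(\lambda)$ by $s^2\phi(\lambda/s)$, and we choose $s$ so that $\|\lambda^*\|=1$. Take for $\beta'$ the smaller of the two exponents. ∎

## 6 Concluding remarks

With exact residuals, Nesterov's method applied to the dual of a strongly convex program is optimal [15, 16], and primal information cannot improve the order of convergence. Theorems 4 and 7 show that this ceases to be true at every fixed positive error level. The distinction may also matter elsewhere, since relative errors arise in robust distributed optimization [7] and in the study of computation with inexact gradients more broadly [6, 9].

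Several questions remain open. We have not determined the optimal exponent of dual gradient methods; Theorem 7 only separates it from $\beta$. Our lower bounds concern deterministic methods, and logarithmic factors separate Theorem 5 from Theorem 6. The constants in Theorems 2 and 4 are not uniform as $\alpha$ approaches $0$ or $1$. Finally, the methods as stated store all past iterates, and we have not studied how little memory suffices.
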